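# Cyclic Fooling Rates of Universal Adversarial Perturbations and a Characterization of Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Li and Cui showed that a universal adversarial perturbation (uAP) never fools all classes of a linear support vector machine (SVM). We ask whether this one-sidedness characterizes linear classifiers. For an arbitrary classifier on Gaussian data in $\mathbb R^p$, let $S$ be the largest fraction of the data whose labels one uAP can move around cycles. A binary classifier whose class means are not too close is within $O(S\log^{3/2}(2/S))$ of a linear one, in every dimension. For classifiers at distance at least $\varepsilon$ from linear, with no condition on the means, the least possible $S$ is $(0.5726\ldots+o(1))\,\varphi(\Phi^{-1}(\varepsilon))/\sqrt p$. Centered balls are asymptotically the only minimizers. For several classes with well-conditioned class means, small $S$ forces closeness to a linear multiclass SVM, again uniformly in $p$. Without this condition, the least $S$ at distance $\varepsilon$ from the convex partitions has order $\varepsilon/\sqrt p$.

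## 1. Introduction

A uAP is one vector that is added to every input of a classifier in order to change many predictions. Moosavi-Dezfooli et al. [2] found such vectors for deep networks. Later theory [3, 4] derived their existence from geometric assumptions on the decision boundary. Su, Li and Cui [1] studied linear SVMs and found a limitation. In the binary case a uAP fools samples of only one class, and in the multiclass model of [5] it leaves at least one class untouched. They noted that the binary result holds for any model with the same decision function. We ask the converse: *if no uAP can exchange labels between classes, except on a small part of the data, must the classifier be nearly linear?* Three lines of earlier work are relevant.

The first concerns acyclicity. The label changes that a uAP causes in a linear SVM form an acyclic digraph. This is a form of Edelsbrunner's theorem [6], and Bansil and Kitagawa [7] used such acyclicity to prove stability in semi-discrete optimal transport. Without a further hypothesis the converse is false. For example, every convex partition of the plane is acyclic [8]; see also [9].

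The second is threshold logic. Two samples that exchange labels under one uAP form, together with their images, an alternately labeled parallelogram. This is a classical obstruction to linear separability [10]. It concerns exact separability and gives no estimate when the obstruction is merely rare.

The third consists of robust characterizations of Gaussian halfspaces [11, 12, 13]. These assume that the centroid or the noise stability of a set is nearly extremal. Our hypothesis implies neither, since a high-dimensional ball satisfies it.

In this paper we introduce the cyclic fooling rate and answer the question for arbitrary measurable classifiers on Gaussian data. To our knowledge, no quantitative converse was previously known. There are three contributions. Firstly, we prove a dimension-free converse for binary classifiers with separated class means, at a rate that is optimal up to logarithms (Theorem 3.1). Secondly, we solve the extremal problem without that condition, including the constant and the extremal shape (Theorem 3.7). Thirdly, we give multiclass versions of both results (Theorems 4.2 and 4.3).

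Section 2 sets up the model and the general estimates. Sections 3 and 4 treat binary and multiclass classifiers, and Section 5 concludes.

## 2. Optimization Model for the Cyclic Fooling Rate

We write $[c]=\{1,\dots,c\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $I(\theta)=\varphi(\Phi^{-1}(\theta))$. The letter $K$ denotes constants that depend only on $c$ and may change between occurrences.

### 2.1. Linear SVMs and cycles of label changes

**Assumption 2.1.** The sample $x$ has the standard Gaussian law $\gamma$ on $\mathbb R^p$. A classifier is any Borel map $k:\mathbb R^p\to[c]$, $c\ge2$. Its classes $A_i=k^{-1}(i)$ may be empty.

This assumption is in force except in Corollary 3.4. We do not bound the norm of the perturbation, so any nondegenerate Gaussian law reduces to $\gamma$ by an affine map.

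Put $d(k,k')=P(k(x)\ne k'(x))$. Let $\mathcal L$ be the set of linear SVM decision functions $\arg\max_i\psi_i(x)$, where the $\psi_i$ are affine and ties go to the least index. Let $\mathcal P\supset\mathcal L$ be the set of classifiers whose classes are convex up to null sets. By the separation theorem, such classes are polyhedra determined by one hyperplane for each pair of classes. For $c=2$ the two sets agree up to null sets.

For $r\in\mathbb R^p$ and $i\ne j$, let
$$F_{ij}(r)=P\big(k(x)=i,\ k(x+r)=j\big),\qquad G(r)=\sum_{i\neq j}F_{ij}(r).$$
Thus $G$ is the fooling rate of [1]. We define the *cyclic fooling rate* by
$$
\begin{aligned}
S_k(r)=\max_M\ &\sum_{i\ne j}M_{ij}\\
\text{s.t. }\ &0\le M_{ij}\le F_{ij}(r)\quad(i\ne j),\qquad \sum_{j\ne i}M_{ij}=\sum_{j\ne i}M_{ji}\quad(i\in[c]),
\end{aligned}\tag{2.1}
$$
and set $S(k)=\sup_rS_k(r)$.

In words, $S_k(r)$ is the largest mass of fooled samples whose histogram of predicted labels is the same before and after the attack. For $c=2$ it equals $2\min(F_{12},F_{21})$. As the value of a linear program, it is a continuous, concave, monotone and homogeneous function of $F$.

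Let $H(r)=(P(k(x+r)=i))_{i\in[c]}$ be the histogram of the perturbed data.

**Proposition 2.2.**

(a) If $k\in\mathcal L$, then $S(k)=0$.

(b) For every $r$, $\ G(r)\le S_k(r)+\frac{c-1}2\|H(r)-H(0)\|_1$.

(c) If $S(k)=0$, then $k\in\mathcal P$.

*Proof.* (a) If $F_{ij}(r)>0$, then $\langle\nabla\psi_j,r\rangle>\langle\nabla\psi_i,r\rangle$. This cannot hold around a cycle.

(b) Subtract an optimal $M$ from $F$. The remaining flow is acyclic, so it splits into paths from classes that lose mass to classes that gain mass. The paths have total weight $\frac12\|H(r)-H(0)\|_1$ and at most $c-1$ arcs each.

(c) Replace each $A_i$ by its set of density points, and put $A_i'=(A_i+A_i)/2\supset A_i$. The set $A_i'$ is open. Indeed, $A_i\cap(2z-A_i)$ has positive measure for $z\in A_i'$, and this persists for nearby $z$.

Suppose $x+x'=y+y'$ with $x,x'\in A_i$, $y,y'\in A_j$ and $i\ne j$. Then $r=y-x=x'-y'$ has $F_{ij}(r)>0$ and $F_{ji}(r)>0$, a contradiction. So the sets $A_i'$ are disjoint. Since the $A_i$ cover almost everything, $A_i'\setminus A_i$ is null. Every point of the open set $A'_i$ is therefore a density point of $A_i$. Hence $A_i=A_i'$ is open and midpoint convex, so it is convex. ∎

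An acyclic digraph has a sink, so part (a) contains the fooling-rate bounds of [1].

**Proposition 2.3.** Fix $p$ and $c$. If $\int S_{k_n}(u)\,d\gamma(u)\to0$, then a subsequence of $(k_n)$ converges in the distance $d$ to a classifier $k$ with $S(k)=0$.

*Proof.* Let $f_n$ be the vector of class indicators of $k_n$, and let $f_n^a$ be its average over balls of radius $a$. We always have $\|H(u)-H(0)\|_1\le|u|$. By Proposition 2.2(b), $E\|f_n-f_n^a\|_1\le ca+o(1)$ as $n\to\infty$.

For fixed $a$, the $f_n^a$ are uniformly bounded and uniformly Lipschitz. Hence $(f_n)$ is totally bounded in $L^1(\gamma)$. Along a convergent subsequence every $F_{ij}(u)$ converges, so the limit $k$ has $S_k(u)=0$ for almost every $u$. Finally, $S_k(u)$ is continuous in $u$. ∎

### 2.2. Reduction to the span of the class means

Let $f$ be the vector of class indicators of $k$. The histogram is smooth, with $DH(r)=E[f(x+r)x^\top]$. The rows of $B=DH(0)$ are the vectors $E[x1_{A_i}]$, and they sum to zero. Also $\|B\|\le1$.

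Let $\beta=\beta(k)$ be the $(c-1)$-th largest singular value of $B$. Then $\beta>0$ exactly when all classes have positive mass and their means are affinely independent. For $c=2$ we have $\beta=\|B\|=\sqrt2\,|E[x1_{A_1}]|$.

**Lemma 2.4.** Let $0<\delta\le\frac12$, $S(k)\le\delta$ and $L=\log(2/\delta)$. For all $u\in\mathbb R^p$,
$$P(x+u\in N)\le a\,e^{\sqrt{2L}|u|}\quad\text{whenever }\gamma(N)\le a\text{ and }a\ge\delta,\tag{2.2}$$
$$\|DH(u)-B\|\le2\sqrt L\,\max\{\delta,G(u)\},\tag{2.3}$$
$$G(u)\le(\delta+K\|B\||u|)\,e^{K\sqrt L|u|}.\tag{2.4}$$

*Proof.* For $q\ge1$, Hölder's inequality gives
$$P(x+u\in N)=E\big[1_Ne^{\langle u,x\rangle-|u|^2/2}\big]\le a\,e^{L/q+q|u|^2/2}.$$
Take $q=\sqrt{2L}/|u|$. If this is below $1$, then (2.2) is trivial.

For a unit vector $e$ and an event of probability $G$, Jensen's inequality applied to the exponential moments of $|\langle e,x\rangle|$ bounds the integral of $|\langle e,x\rangle|$ over the event by $G\sqrt{2\log(2/G)}$. This bound increases with $G\le1$. Apply it to the set of fooled samples, where $|f(x+u)-f(x)|=\sqrt2$, to obtain (2.3).

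Finally, let $y(t)=\delta+\frac{(c-1)\sqrt c}{2}|H(te)-H(0)|$. Then $G(te)\le y(t)$ by Proposition 2.2(b). By (2.3), $y'\le K(\|B\|+\sqrt L\,y)$ almost everywhere. Grönwall's inequality gives (2.4). ∎

The next proposition is the source of the dimension-free bounds. A uAP that preserves the histogram fools few samples, so it barely changes $DH$. Such perturbations can therefore be continued arbitrarily far.

**Proposition 2.5.** In the setting of Lemma 2.4, suppose $\beta\ge4\delta L$. Let $V$ be the row space of $B$, and write $x=(x_V,x_\perp)\in V\times V^\perp$. There is $h:V\to[c]$ such that
$$P\big(k(x)\ne h(x_V)\big)\le K\delta\sqrt L\,\|B\|/\beta .$$

*Proof.* **Step 1: the level set is a graph.** Let $\Gamma=\{r:H(r)=H(0)\}$. On $\Gamma$ we have $G\le\delta$, so $\|DH-B\|\le2\delta\sqrt L\le\beta/2$. At each point of $\Gamma$, therefore, $DH$ maps $V$ bijectively onto the sum-zero subspace of $\mathbb R^c$, with inverse of norm at most $2/\beta$. Its restriction to $V^\perp$ has norm at most $2\delta\sqrt L$.

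By the implicit function theorem, $\Gamma$ is locally a graph over $V^\perp$ with slope at most
$$\lambda=4\delta\sqrt L/\beta\le L^{-1/2}\le 1 .$$
Since $\Gamma$ is closed and the slope is bounded, every smooth path in $V^\perp$ lifts to $\Gamma$. As $V^\perp$ is simply connected, the component of $\Gamma$ through $0$ is the graph of a $\lambda$-Lipschitz map $t:V^\perp\to V$. Hence
$$P\big(k(x)\ne k(x_V+t(v),\,x_\perp+v)\big)\le\delta\qquad\text{for every }v\in V^\perp .$$

**Step 2: comparison with one slice.** Let $y$ be a centered Gaussian vector in $V^\perp$ with covariance $R^2\,\mathrm{Id}$, independent of $x$. The total variation distance between $(x,y-x_\perp)$ and $(x,y)$ tends to $0$ as $R\to\infty$. So for some fixed $y_0$, the set
$$N=\{x:k(x)\ne k(x_V+t(y_0-x_\perp),\,y_0)\}$$
has measure at most $2\delta$. Put $\bar t=E\,t(y_0-x_\perp)$, $\tau=t(y_0-x_\perp)-\bar t$ and $h(z)=k(z+\bar t,y_0)$. Then $k(x)=h(x_V+\tau)$ off $N$.

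The vector $\tau$ is independent of $x_V$. The coordinates of $\tau/\lambda$ are centered $1$-Lipschitz functions of a Gaussian vector, so they are uniformly subgaussian.

**Step 3: removal of $\tau$.** For fixed $u\in V$, (2.2) and (2.4) give
$$
\begin{aligned}
P\big(h(x_V+\tau)\ne h(x_V+\tau+u)\big)&\le G(u)+\gamma(N)+P(x+u\in N)\\
&\le K(\delta+\|B\||u|)e^{K\sqrt L|u|}.
\end{aligned}
$$
By Jensen's inequality, the density of $x_V+\tau$ is at least $e^{-E|\tau|^2/2}\ge1/K$ times that of $x_V$. So the same bound, with a larger $K$, holds for $P(h(x_V)\ne h(x_V+u))$.

Substitute $u=\tau$ and integrate, using $\lambda\sqrt L\le1$. This gives
$$P\big(h(x_V)\neq h(x_V+\tau)\big)\le K(\delta+\|B\|\lambda).$$
Adding $\gamma(N)$ and using $\|B\|\ge\beta$ proves the claim. ∎

## 3. Converse Theorems for Binary Classifiers

In this section $c=2$, so $K$ is an absolute constant.

### 3.1. The case of separated class means

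**Theorem 3.1.** Let $0<\delta\le\frac12$ and $S(k)\le\delta$. In every dimension, either $\beta(k)<4\delta\log(2/\delta)$, or
$$d(k,\mathcal L)\le K\delta\log^{3/2}(2/\delta).$$

*Proof.* Suppose $\beta\ge4\delta L$, and rotate so that $E[x1_{A_1}]=(\beta/\sqrt2)e_1$. By (2.3), the function $t\mapsto H_1(te_1)-H_1(0)$ has positive derivative at each of its zeros. It is therefore positive for all $t>0$. Hence $F_{12}(te_1)\le F_{21}(te_1)$, which gives $F_{12}(te_1)\le\delta/2$.

Take $h$ from Proposition 2.5, and let $\chi$ be the indicator of $\{h=1\}\subset\mathbb R$. For every $t>0$,
$$\int\chi(z)(1-\chi(z+t))\min\{\varphi(z),\varphi(z+t)\}\,dz\le F_{12}(te_1)+2P(k(x)\ne h(x_1))\le K\delta\sqrt L.\tag{3.1}$$

Use the coordinate $U=\Phi(z)\in(0,1)$. Choose $\theta$ so that $X=\{U<\theta:\chi=1\}$ and $Y=\{U>\theta:\chi=0\}$ have the same length $m$. Then $h$ is at distance $2m$ from a threshold classifier. It suffices to prove $m\le K\delta L^{3/2}$, and we may assume $m\ge\delta$.

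Call $(z,z')$ an *inversion* if $\chi(z)=1$, $\chi(z')=0$ and $0<\Phi(z')-\Phi(z)\le4m$. The inversions have Gaussian product measure at least $m^2/4$, as the following cases show.

- If half of $X$ lies below $\theta-2m$, then each such $U$ is followed, within distance $2m$, by a set of zeros of $\chi$ of length at least $m$.
- The case where half of $Y$ lies above $\theta+2m$ is symmetric.
- Otherwise, half of $X$ and half of $Y$ lie within $2m$ of $\theta$, and all their pairs are inversions.

We now bound this measure from above. Let $T=\sqrt{2L}$. Inversions with an endpoint outside $[-T,T]$ have measure at most $4\delta m$. On $[-T,T]$ we have $|(\log\varphi)'|\le T$. So any other inversion, with $t=z'-z$, satisfies
$$4m\ge e^{-1}\max\{\varphi(z),\varphi(z')\}\min\{t,1/T\}.$$
Write $\varphi(z)\varphi(z')$ as the minimum times the maximum, and apply (3.1):
$$\frac{m^2}4\le4\delta m+K\delta\sqrt L\int_0^{2T}\min\{1,\,11m(t^{-1}+T)\}\,dt\le K\delta L^{3/2}m .$$
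This is the required bound on $m$. ∎

**Remark 3.2.** The rate is optimal up to the logarithm. Take $A_1=\{x_1\in(-2a,-a)\cup(0,\infty)\}$ with $a$ small. A uAP with $|r_1|\ge2a$ fools only one class, and any other uAP fools only points with $|x_1|\le4a$. So $S=O(a)$. On the other hand, $\beta$ is bounded below, and $d(k,\mathcal L)$ has order $a$ because a linear classifier is monotone on lines.

We next consider the Gaussian mixture model of [1], with a common covariance. There the condition on $\beta$ holds for any classifier that distinguishes the two components.

**Assumption 3.3.** The data law is $\nu=\theta_1N(\mu_+,\Sigma)+\theta_2N(\mu_-,\Sigma)$, with $|\Sigma^{-1/2}(\mu_+-\mu_-)|\le R$. The probabilities of $\{k=1\}$ under the two components differ by at least $a>0$.

**Corollary 3.4.** Under Assumption 3.3, suppose that the cyclic fooling rate with respect to $\nu$ is at most $\delta\in(0,\frac14]$ for every uAP. Then $k$ agrees with a linear classifier outside a set of $\nu$-measure $C\delta e^{C\sqrt{\log(1/\delta)}}$. The constant $C$ depends only on $a$ and $R$.

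*Proof.* We may assume that $\theta_1\ge\frac12$, that the first component is $\gamma$, and that the second is its translate by $v$, with $|v|\le R$. With respect to $\gamma$ we then have $S(k)\le2\delta$ and $G(v)\ge a$.

Apply (2.4) with $\delta'=\max\{2\delta,\beta\}$ in place of $\delta$, if $\delta'\le\frac12$. Its right side tends to $0$ with $\delta'$. So $\delta'$ is bounded below in terms of $a$ and $R$. For small $\delta$, the second alternative of Theorem 3.1 must therefore hold, and (2.2) transfers the bound to the second component. For the remaining $\delta$, enlarge $C$. ∎

### 3.2. The case of arbitrary class means

Let $Z$ be a standard normal variable, and define
$$\Psi(\mu)=E(Z-\mu)_+,\qquad\kappa=4\sqrt2\,\max_{\mu>0}\mu\Psi(\mu).$$
A maximizer $\mu_*$ satisfies $\varphi(\mu_*)=2\mu_*\Phi(-\mu_*)$. Thus $2\Psi(\mu_*)=\varphi(\mu_*)$ and $\kappa=2\sqrt2\,\mu_*\varphi(\mu_*)$. The bound $\Phi(-\mu)>\mu\varphi(\mu)/(1+\mu^2)$ shows that $\mu_*<1$. Numerically, $\mu_*\approx0.612$ and $\kappa\approx0.5726$.

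Define the radial statistic and the radial moment
$$s(x)=\frac{|x|^2-p}{\sqrt{2p}},\qquad\rho(f)=E[s(x)f(x)],\qquad\rho(A)=\rho(1_A).$$
Below, $o(1)$ refers to $p\to\infty$ and is uniform over sets and $[0,1]$-valued functions. By Stirling's formula, $s(x)$ has density $(1+o(1))\varphi(s)$ uniformly on $|s|\le2\log p$.

For the centered ball $U_t=\{s(x)\le t\}$ and any set $A$,
$$E\big[|s-t|\,1_{A\triangle U_t}\big]=\rho(A)-\rho(U_t)-t\big(\gamma(A)-\gamma(U_t)\big).\tag{3.2}$$
Here $\gamma(U_t)=\Phi(t)+o(1)$ and $\rho(U_t)=-\varphi(t)+o(1)$. Comparing $A$ and its complement with balls of the same measure gives
$$|\rho(A)|\le I(\gamma(A))+o(1).\tag{3.3}$$

We use the random uAP $\sigma g$, where $g\sim\gamma$ is independent of $x$, $\sigma=2\mu/\sqrt p$, and $\mu>0$ is fixed. This is the step size familiar from random walk Metropolis [16]. We first bound its effect on the histogram.

**Proposition 3.5.** Let $f:\mathbb R^p\to[0,1]$ and $\eta(r)=Ef(x+r)$. Then
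$$E|\eta(\sigma g)-\eta(0)|\le\sigma\Big(\sqrt2\,\mu|\rho(f)|+|E[xf]|+o(1)\Big).$$

*Proof.* Let $\varphi_v$ be the density of $N(0,v\,\mathrm{Id})$. At $v=1$ we have $\partial_v\varphi_v=\frac12(|x|^2-p)\varphi_1$. Direct differentiation gives $\|\partial_v^2\varphi_v\|_{L^1}\le2p$ for $v\ge1$. Hence
$$E\eta(\sigma g)-\eta(0)=\sqrt2\,\mu\sigma\rho(f)+O(1/p).$$
It also follows that $y=x+\sigma g$ is within $o(1)$ of $\gamma$ in total variation.

The Hessian $\nabla^2\eta(r)=E[f(x+r)(xx^\top-\mathrm{Id})]$ has Hilbert–Schmidt norm at most $\sqrt2$. Two applications of the Gaussian Poincaré inequality give
$$\operatorname{Var}\eta(\sigma g)\le\sigma^2\big(|E\nabla\eta(\sigma g)|^2+2\sigma^2\big).$$
Finally, $E\nabla\eta(\sigma g)=E[yf(y)]/(1+\sigma^2)$. This vector is within $o(1)$ of $E[xf]$, by Cauchy–Schwarz in each unit direction. ∎

To bound the fooling rate from below, we use two published inequalities.

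- **Borell [14].** Suppose $X,X'$ are jointly Gaussian, each standard, with cross-covariance $\cos\alpha\cdot\mathrm{Id}$, where $0<\alpha<\pi/2$. Among sets of measure $\Phi(t)$, a halfspace minimizes $P(1_A(X)\ne1_A(X'))$. The minimum is $\frac1\pi\int_0^\alpha e^{-t^2/(1+\cos\vartheta)}d\vartheta$.
- **Baernstein–Taylor [15].** Let $W$ be bounded and nondecreasing. Among subsets $C,C'$ of the unit sphere with given measures, concentric caps maximize $\int_C\int_{C'}W(\langle\omega,\omega'\rangle)\,d\omega'\,d\omega$.

**Proposition 3.6.** For every Borel set $A\subset\mathbb R^p$,
$$P\big(1_A(x)\ne1_A(x+\sigma g)\big)\ge\sqrt2\,\sigma\Big[\varphi(\mu)I(\gamma(A))+\big(\mu+2\Psi(\mu)-\varphi(\mu)\big)|\rho(A)|-o(1)\Big].$$
The coefficient of $|\rho(A)|$ is nonnegative.

*Proof.* Put $y=x+\sigma g$, and call the probability on the left $\Pi$.

**Step 1: symmetrization.** Let $a(s)$ be the normalized measure of $A$ on the sphere $\{s(x)=s\}$, with $a(s)=0$ for $s\le-\sqrt{p/2}$. Let $C_s$ be the cap of measure $a(s)$ about $e_1$ in the unit sphere. For a uniform pair $(\omega,\omega')$ of unit vectors at angle $\vartheta$, put
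$$Q(s,s',\vartheta)=P\big(1_{C_s}(\omega)\ne1_{C_{s'}}(\omega')\big).$$
This function is symmetric in $s,s'$ and is at least $|a(s)-a(s')|$. It is $1/\pi$-Lipschitz in $\vartheta$. To see this, move $\omega'$ along the random great circle, which meets $C_{s'}$ in one arc.

Given $|x|$ and $|y|$, the two directions have density proportional to $\exp(|x||y|\langle\omega,\omega'\rangle/\sigma^2)$. The Baernstein–Taylor inequality gives $\Pi\ge E\,Q(s(x),s(y),\Theta)$, where $\Theta$ is the angle between $x$ and $y$.

Outside an event of probability $o(1/p)$, the quantities $|x|^2/p-1$, $|g|^2/p-1$ and $\langle x,g\rangle/p$ are $O(p^{-1/3})$. Hence $E|\Theta-\sigma|=o(\sigma)$. Define
$$m=\frac{s(x)+s(y)}2,\qquad z=\frac{s(y)-s(x)}\sigma,\qquad\Delta(m,z)=Q\Big(m-\frac{\sigma z}2,\,m+\frac{\sigma z}2,\,\sigma\Big).$$
We have shown that $\Pi\ge E\Delta(m,z)-o(\sigma)$.

**Step 2: the radial step.** Given $x$, we can write
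$$z=\frac{2|x|Z+\sigma Z^2+\sigma Y}{\sqrt{2p}},$$
where $Y\sim\chi^2_{p-1}$ is independent of $Z$. Suppose $|s(x)|\le2\log p$ and $|Y/p-1|\le p^{-1/3}$; the second event has probability $1-o(1)$. On $|Z|\le2\log p$ we then have $z=\sqrt2(Z+\mu)+O(p^{-1/3})$ and $dz/dZ=\sqrt2+o(1)$.

On the box $|m|,|z|\le\log p$, the density of $(m,z)$ is therefore at least $(1-o(1))\varphi(m)q_0(z)$, where $q_0$ is the density of $\sqrt2(Z+\mu)$. The mass of $\varphi(m)q_0(z)$ outside the box is $o(\sigma)$. Since $\Delta$ is even in $z$, we may replace $q_0$ by its even part $q$:
$$\Pi\ge(1-o(1))\iint\Delta(m,z)\varphi(m)q(z)\,dm\,dz-o(\sigma).\tag{3.4}$$
Moreover,
$$q(z)=\tfrac1{\sqrt2}e^{-\mu^2/2}\varphi(z/\sqrt2)\cosh(\mu z/\sqrt2)\ge\sqrt\pi\,\varphi(\mu)\varphi(z).$$
Write $q=\sqrt\pi\,\varphi(\mu)\varphi+q_1$ with $q_1\ge0$. We estimate the two parts separately.

**Step 3: the Gaussian part.** Consider
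$$\tilde A=\{(w,s)\in\mathbb R^{p+1}:w/|w|\in C_s\}$$
and the two points $\zeta\mp\sigma\zeta'/2$, where $\zeta,\zeta'$ are independent standard Gaussian vectors in $\mathbb R^{p+1}$. As in Step 1, the angle between their $w$-parts differs from $\sigma$ by $o(\sigma)$ in mean. So $\tilde A$ separates the two points with probability $\iint\Delta\,\varphi(m)\varphi(z)+o(\sigma)$.

Each point lies in $\tilde A$ with probability $\gamma(A)+o(1)$. Their correlation is $\cos\alpha$, where $\alpha=2\arctan(\sigma/2)$. After a common rescaling, Borell's inequality gives
$$\iint\Delta(m,z)\varphi(m)\varphi(z)\,dm\,dz\ge\sigma\Big(\sqrt{2/\pi}\,I(\gamma(A))-o(1)\Big).\tag{3.5}$$

**Step 4: the remaining part.** For each $z$,
$$
\begin{aligned}
\int\Delta(m,z)\varphi(m)\,dm&\ge\Big|\int a(s)\big[\varphi(s-\tfrac{\sigma z}2)-\varphi(s+\tfrac{\sigma z}2)\big]ds\Big|\\
&\ge\sigma|z|\big(|\rho(A)|-o(1)\big)-O(\sigma^2z^2).
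\end{aligned}\tag{3.6}
$$
Since $E|Z+\mu|=\mu+2\Psi(\mu)$,
$$\int|z|q_1(z)\,dz=\sqrt2\big(\mu+2\Psi(\mu)-\varphi(\mu)\big)\ge0.$$
Integrate (3.6) against $q_1$, add $\sqrt\pi\,\varphi(\mu)$ times (3.5), and use (3.4). ∎

**Theorem 3.7.** For every $0<\varepsilon<\frac12$,
$$\lim_{p\to\infty}\ \sqrt p\,\inf\{S(k):d(k,\mathcal L)\ge\varepsilon\}=\kappa\,I(\varepsilon).$$
Moreover, suppose $d(k_p,\mathcal L)\ge\varepsilon$ and $\sqrt p\,S(k_p)\to\kappa I(\varepsilon)$. Then one class of $k_p$ differs from a centered ball by a set of measure $o(1)$.

*Proof.* **Upper bound.** Let class 1 be $U_t=\{|x|^2\le R^2\}$. By symmetry, any uAP may be taken to be $r=2\mu e_1$ with $\mu\ge0$. A sample enters the ball exactly when
$$R^2-x_1^2<x_2^2+\dots+x_p^2\le R^2-(x_1+2\mu)^2.$$
For $|x_1|\le\log p$, the density of the middle term on $[R^2-x_1^2,R^2]$ is $(\varphi(t)+o(1))/\sqrt{2p}$. The interval has expected length $4\mu\Psi(\mu)$. Uniformly in $r$, therefore,
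$$2F_{21}(r)\le\frac{\kappa\varphi(t)+o(1)}{\sqrt p}.\tag{3.7}$$

For any subspace $W$ of bounded dimension, $U_t$ differs by measure $o(1)$ from the cylinder $\{|x_{W^\perp}|^2\le R^2\}$, which is independent of $x_W$. Hence $d(k,\mathcal L)\ge\Phi(t)-o(1)$ for $t<0$. Letting $\Phi(t)$ decrease to $\varepsilon$ proves the upper bound.

**Lower bound.** Take a sequence with $d(k_p,\mathcal L)\ge\varepsilon$ and $\sqrt p\,S(k_p)$ bounded. Theorem 3.1 gives $\beta(k_p)\to0$. Pass to a subsequence on which $\gamma(A_1)\to\theta$ and $|\rho(A_1)|\to\varrho$. Constant classifiers are linear, so $\varepsilon\le\theta\le1-\varepsilon$. By (3.3), $\varrho\le I(\theta)$.

Average Proposition 2.2(b) over $r=\sigma g$, and apply Propositions 3.5 and 3.6. For every $\mu>0$,
$$\liminf\sqrt p\,S(k_p)\ge2\sqrt2\Big[\mu\varphi(\mu)\big(I(\theta)-\varrho\big)+2\mu\Psi(\mu)\varrho\Big].\tag{3.8}$$
At $\mu=\mu_*$ the right side equals $\kappa I(\theta)\ge\kappa I(\varepsilon)$.

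**Extremal sequences.** The derivative of the bracket in (3.8) at $\mu_*$ is $(1-\mu_*^2)\varphi(\mu_*)(I(\theta)-\varrho)$. It is positive unless $\varrho=I(\theta)$, so an extremal sequence must have $\varrho=I(\theta)$. After naming the classes suitably, $\rho(A_1)\to-I(\theta)$.

With $\Phi(t)=\theta$, the right side of (3.2) then tends to $0$. Since $s(x)$ is asymptotically normal, $\gamma(A_1\triangle U_t)\to0$. Every subsequence has a further subsequence of this kind, which proves the last claim. ∎

**Remark 3.8.** Halfspaces are the extremal sets in Borell's inequality, but here the minimizers are balls. They resist cyclic fooling because every shift pushes Gaussian mass outward on average. The attack that attains the constant is a random direction of norm about $2\mu_*\approx1.22$, while a typical sample has norm $\sqrt p$.

## 4. Converse Theorems for Multiclass Classifiers

### 4.1. The case of affinely independent class means

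We first show that a rank condition upgrades convexity to linearity. The scaling step below is a signed form of the rigidity of graphic matroids; compare [17].

**Proposition 4.1.** If $S(k)=0$ and $\beta(k)>0$, then $d(k,\mathcal L)=0$.

*Proof.* By Proposition 2.2(c), we may take the classes to be nonempty open polyhedra. Join $i$ and $j$ by an edge if their closures meet in dimension $p-1$. For each edge, let $\ell_{ij}=-\ell_{ji}$ be the affine function with unit gradient $n_{ij}$ that is negative on $A_i$ and positive on $A_j$.

**Step 1: a basis of normals.** The normals along any oriented cycle satisfy a nontrivial linear relation with nonnegative coefficients. Otherwise, Gordan's theorem gives an $r$ with $\langle n_{ij},r\rangle>0$ along the cycle. A small multiple of this $r$ would have positive cyclic fooling rate.

Edges with independent normals therefore form a forest. The classifier depends only on the projection onto the span of the normals, so this span contains the rows of $B$. Its dimension is thus at least $c-1$. Hence some spanning tree $T$ has normals that form a basis of the span.

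**Step 2: the other edges.** Let $e=ij\notin T$, and let $i=i_0,\dots,i_m=j$ be its path in $T$, with edges $t_a=i_{a-1}i_a$. By Step 1,
$$\ell_{ij}=\sum_{a=1}^m\lambda_{e,t_a}\ell_{i_{a-1}i_a}+b,\qquad\lambda_{e,t_a}\ge0,\tag{4.1}$$
for some constant $b$. We claim that $b=0$.

If not, exchange $i$ and $j$ if necessary so that $b<0$. The values of the tree functions can be prescribed freely. Orient $T$ toward $j$, and choose $x$ at which every oriented tree function is positive and very small. Then also $\ell_{ji}(x)>0$. So every vertex $u$ has a neighbor $v$ with $\ell_{uv}(x)>0$. This means that $x$ lies in the closure of no class, a contradiction.

**Step 3: a product identity.** Form the bipartite graph $\Lambda$ that joins each $e\notin T$ to the edges $t$ on its path, with weight $\lambda_{e,t}$. We claim that on every cycle of $\Lambda$ the two products of alternate weights are equal.

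First take a chordless cycle $t_1,e_1,\dots,t_m,e_m$. The mod 2 sum of the fundamental cycles of $e_1,\dots,e_m$ is nonempty and avoids every $t_a$. So replacing $t_1,\dots,t_m$ in $T$ by $e_1,\dots,e_m$ produces a set that contains a cycle. Its normals are dependent. Their determinant in the tree basis is
$$\pm\prod_a\lambda_{e_a,t_a}\pm\prod_a\lambda_{e_a,t_{a+1}},\qquad t_{m+1}=t_1.$$
It vanishes and the weights are nonnegative, so the two products are equal.

Now suppose a chord of weight $\lambda$ splits the cycle into two arcs. Write the alternate products as $O_1O_2$ and $E_1E_2$ according to the arcs. Induction on the length gives, with suitable naming, $O_1=\lambda E_1$ and $E_2=\lambda O_2$. Hence $O_1O_2=E_1E_2$.

**Step 4: construction of scores.** For an integer $n$, impose the following constraints on real variables indexed by the vertices of $\Lambda$. For each edge $(e,t)$ of $\Lambda$, require
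$$
\begin{cases}
a_t-a_e\le\log\lambda_{e,t}\ \text{ and }\ a_e-a_t\le-\log\lambda_{e,t},&\lambda_{e,t}>0,\\
a_t-a_e\le-n,&\lambda_{e,t}=0.
\end{cases}
$$
A system of difference constraints is solvable if it has no negative directed cycle. On a directed cycle, every second constraint bounds some $a_e-a_t$, and so has $\lambda_{e,t}>0$. By Step 3, all weights $\lambda_{e,t}$ on the cycle are then positive, and the right sides sum to zero. So a solution exists.

Define affine scores by $\psi_v-\psi_u=e^{a_t}\ell_{uv}$ on the tree edges $t=uv$. By (4.1), for every edge $ij$, a positive multiple of $\psi_j-\psi_i$ tends to $\ell_{ij}$ as $n\to\infty$.

Let $x\in A_j$ and $i\ne j$. A segment from a generic point of $A_i$ to $x$ passes through a chain of adjacent classes. Each step $u\to v$ of the chain has $\ell_{uv}(x)>0$. Hence $\psi_j(x)>\psi_i(x)$ for large $n$. The resulting linear classifiers converge to $k$ almost everywhere. ∎

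**Theorem 4.2.** For all $c\ge2$, $\beta_0>0$ and $\varepsilon>0$, there is $\delta>0$ such that, in every dimension,
$$\beta(k)\ge\beta_0\ \text{ and }\ S(k)\le\delta\quad\Longrightarrow\quad d(k,\mathcal L)\le\varepsilon .$$

*Proof.* Suppose not. Then there are classifiers $k_n$, in varying dimensions, with $\beta(k_n)\ge\beta_0$, $S(k_n)\to0$ and $d(k_n,\mathcal L)>\varepsilon$.

By Proposition 2.5, $k_n$ is within $o(1)$ of a classifier $h_n$ of $c-1$ orthonormal coordinates. Hence $S_{h_n}(u)\to0$ for each $u\in\mathbb R^{c-1}$. By Proposition 2.3, a subsequence of $(h_n)$ converges to some $h$ with $S(h)=0$.

The matrices $B$ of two classifiers at distance $d$ differ by at most $\sqrt{2d}$ in operator norm. So $\beta(h)\ge\beta_0$. Proposition 4.1 gives $d(h,\mathcal L)=0$, a contradiction. ∎

### 4.2. The case of arbitrary class means

Every convex partition of the plane has $S=0$ [8]. Without a rank condition we therefore measure the distance to $\mathcal P$.

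**Theorem 4.3.** Let $c\ge3$ and $0<\varepsilon<\frac12$, and put $S_p^*=\inf\{S(k):d(k,\mathcal P)\ge\varepsilon\}$. Then
$$\frac\varepsilon{32c}\le\liminf_{p\to\infty}\sqrt p\,S_p^*\le\limsup_{p\to\infty}\sqrt p\,S_p^*\le\kappa\sqrt{2/\pi}\;\varepsilon<\frac\varepsilon2 .$$

*Proof.* **Upper bound.** Fix $\varepsilon<\theta<\frac12$, and let $\Phi(t)=2\theta$. Let class 3 be $\{x_1>t\}$. Split the rest into classes 1 and 2 according to whether $x_2^2+\dots+x_p^2\le p-1$.

A uAP crosses the hyperplane $x_1=t$ in only one direction, so no cycle contains class 3. By (3.7),
$$\sqrt p\,S(k)\le2\theta\kappa\varphi(0)+o(1).$$
A member of $\mathcal P$ depends on at most $\binom c2$ linear coordinates. The cylinder argument after (3.7) therefore gives $d(k,\mathcal P)\ge\theta-o(1)$. Now let $\theta$ decrease to $\varepsilon$.

**Lower bound.** We may assume $S(k_p)\to0$. Let $V$ be a subspace of dimension $c-1$ containing the rows of $B$. Put
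$$\theta_i(z)=P(k_p=i\mid x_V=z),\qquad J=\sum_iE\,I(\theta_i(x_V)).$$

Consider the slice $h_y=k_p(\cdot,y)$, where $y$ is a standard Gaussian vector in $V^\perp$. Concavity of (2.1) gives $E_yS_{h_y}(u)\le S(k_p)$ for each $u\in V$. Markov's inequality and Propositions 2.3 and 2.2(c) then give $E_y\,d(h_y,\mathcal P)\to0$. Thus
$$\varepsilon\le E_y\,d(k_p,h_y)+o(1)=\sum_iE[\theta_i(1-\theta_i)]+o(1)\le\sqrt{\pi/2}\,J+o(1).\tag{4.2}$$
The last step uses $I(\theta)\ge\sqrt{2/\pi}\min\{\theta,1-\theta\}$, which follows from the concavity of $I$.

Now take $r=\sigma g$ inside $V^\perp$, with $\sigma=2\mu/\sqrt{p-c+1}$. Apply Proposition 3.6 to each class on each slice $x_V=z$. Each label change is counted twice, so
$$E\,G(r)\ge\sigma\varphi(\mu)J/\sqrt2-o(\sigma).$$
The function $P(k_p=i\mid x_\perp)$ is uncorrelated with $x_\perp$, by the choice of $V$. Apply Proposition 3.5 to it, and bound its radial moment by (3.3) on each slice. This gives
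$$E\|H(r)-H(0)\|_1\le\sqrt2\,\sigma\mu J+o(\sigma).$$
By Proposition 2.2(b),
$$\sqrt p\,S(k_p)\ge\sqrt2\,\mu\big(\varphi(\mu)-(c-1)\mu\big)J-o(1).$$
Choose $\mu=1/(6(c-1))$, so that $\varphi(\mu)>\frac13$. With (4.2), the lower limit is at least $\varepsilon/(18\sqrt\pi(c-1))\ge\varepsilon/(32c)$. ∎

For small $\varepsilon$ we have $I(\varepsilon)\sim\varepsilon\sqrt{2\log(1/\varepsilon)}$. Theorems 3.7 and 4.3 thus show that a third class changes the order of the extremal rate in $\varepsilon$.

## 5. Conclusions

On Gaussian data, the one-sidedness of uAPs found in [1] characterizes linear SVMs robustly and in every dimension, provided that the class means are well conditioned. Without that proviso, nonlinear classifiers can have cyclic fooling rate of order $p^{-1/2}$, and no smaller order is possible away from the convex partitions. For two classes we determined the exact constant and showed that balls are asymptotically the only minimizers.

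Three quantitative points remain open. Theorem 3.1 loses a logarithmic factor, the $\delta$ in Theorem 4.2 comes from compactness and is not explicit, and the two bounds in Theorem 4.3 differ by a factor of order $c$.
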